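# Colored Excitation Changes the Regret Exponent in Linear Quadratic Adaptive Control with Fractional Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the frequency content of the excitation can change the growth rate of the regret in linear quadratic adaptive control. The plant is scalar and stable, with an unknown impulse response of size $O(k^{-\alpha})$, $\alpha>2$. The disturbance is Gaussian, and its unknown spectrum behaves as $|\omega|^{-2d}$ near zero, $0<d<1/2$. The exponents and the horizon $T$ are known. The minimax regret is of order $\sqrt T$ if $d<1/4$ and $T^{1/2+(4d-1)/(8\alpha-6)}$ if $d>1/4$. At $d=1/4$ it lies between $\sqrt{T\log T}$ and $\sqrt T\log T$. One initial pulse with a power-law spectrum attains the upper bounds.

Among certainty equivalence policies that learn the plant from its response to the excitation, on a small neighborhood of any system, white excitation gives the strictly worse rate $T^{1/2+d/(2\alpha-1)}$. In this class, pink excitation is the only power law that has the optimal exponent for every $d$.

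Finally, for one unknown gain and a known fractional disturbance with $-1/2<d<0$, the minimax regret is $T^{1/2+d}$ up to logarithms. There, every policy that adds white noise and switches $T^{o(1)}$ times between model-optimal controllers has regret at least $T^{1/2-o(1)}$.

*Key words:* Regret minimization, adaptive control, experiment design, long memory, pink noise

## 1 Introduction

A linear quadratic (LQ) controller is computed from a model of the plant and of the disturbance. When this model is learned during operation, the data produced by a good controller are often not informative enough, and an external excitation is added. Both the excitation and the remaining model error increase the control cost. The regret measures the total increase.

For state feedback with unknown matrices, the optimal regret rate is $\sqrt T$ [2,18]. It is reached by certainty equivalence (CE) with added white noise [18,21]. Related bounds hold under output feedback [3,22], and minimax rates for parametric families have recently been studied in [13,14]. These results suggest that the choice of the excitation signal is a secondary matter.

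Experiment design takes the opposite view [15,20]. Colin, Hjalmarsson and Bombois [6] optimize the excitation spectrum in an approximate model of the regret. They prove that, in this model, any excitation should be applied immediately (see also [7]), and they observe in simulation that correlation lowers the regret. Gradina [10] proves that an initial probe attains the sharp constant in a static scalar problem. In reinforcement learning, pink ($1/f$) noise has been found empirically to be a good default [8]. To our knowledge, no earlier result shows that the color of the excitation changes the regret exponent in LQ control.

In this paper we prove that it does when the disturbance is fractional. A long-memory disturbance can be predicted far ahead, so the controller must know the step response of the plant on many time scales. White noise puts too little energy in the slow ones. This leads to three contributions.

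- We determine the minimax regret exponent over all causal policies for scalar plants with impulse response $O(k^{-\alpha})$, $\alpha>2$, and a known memory parameter $0<d<1/2$. The rate $\sqrt T$ is attainable if and only if $d<1/4$ (Theorem 1).
- We bound from below the energy that a policy must spend in each octave (Theorem 2). For the excitation-based policies of Definition 1, on small neighborhoods, this makes white excitation polynomially suboptimal and singles out pink excitation (Corollary 1).
- For one unknown gain and a known disturbance model with $d<0$, we separate colored from white excitation for episodic model-based policies with an arbitrary estimator (Theorem 3).

Section 3 states the problem and Section 4 describes the algorithm. The results are in Sections 5 and 6, and are illustrated in Section 7. The proofs are in the appendices.

## 2 Notations

**Filters:** The symbol $z$ is the unit *delay*. For $X=\sum_kX_kz^k$, set $X^*(z)=X(1/z)$. The parts with $k\ge0$ and $k<0$ are $[X]_+$ and $[X]_-$. The norms $\|X\|_1$ and $\|X\|_2$ are those of the coefficient sequence. The space $\mathcal A_\beta$ consists of the filters with
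$$\|X\|_{(\beta)}=\sup_k(1+|k|)^\beta|X_k|<\infty .$$

**Signals:** All signals vanish for $t<0$. We write $\|x\|_T^2=\sum_{t<T}x_t^2$ and $\|x\|_{\mathbb E}^2=\mathbb E\|x\|_T^2$. The energy spectrum of $x$ is $\Phi_x(\omega)=\mathbb E|\sum_{t<T}x_te^{j\omega t}|^2$. Its energy in the octave around the frequency $1/n$ is
$$\mathcal E_n(x)=\frac1{2\pi}\int_{-\pi}^{\pi}W(n\omega)\Phi_x(\omega)\,d\omega,\qquad W(\nu)=\min(\nu^2,\nu^{-2}).$$

**Constants:** The positive constants $c,C$ may change from line to line. They depend neither on $T$ nor on the system within the class considered. The notation $\asymp$ means equality up to such constants, and $T$ is always assumed large enough. We set $\Sigma_n(\gamma)=\sum_{k=1}^nk^{\gamma-1}$.

## 3 Context and literature

Consider the single-input single-output system
$$y=Gu+w,\qquad w=He,\qquad H=(1-z)^{-d}F, \tag{1}$$
where $G=\sum_{k\ge1}g_kz^k$, $F$ is causal with $F(0)=1$, and the $e_t$ are independent $\mathcal N(0,1)$. This is the fractional noise model of [11], with Hurst index $d+1/2$. Except in Section 6, we assume $0<d<1/2$.

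Both $G$ and $F$ are unknown. Fix $\alpha>2$, any radius $\rho>0$, and any nominal pair $G^\circ,F^\circ\in\mathcal A_\alpha$ of the above form, with $F^\circ$ free of zeros in the closed unit disc. Define
$$\mathcal G=\{G:\|G-G^\circ\|_{(\alpha)}\le\rho\},$$
$$\mathcal C=\Big\{(G,F):\ G\in\mathcal G,\ \|F-F^\circ\|_{(\alpha)}\le\rho,\ \min_{|z|\le1}|F|\ge\tfrac12\min_{|z|\le1}|F^\circ|\Big\}.$$

A policy chooses $u_t$ from $y_0,\dots,y_t$ and an independent random seed. It may depend on $T$ and $\mathcal C$. We write $\mathbb E_t$ for the expectation given the seed and $e_0,\dots,e_t$. The stage cost is $y_t^2+\lambda u_t^2$, with $\lambda>0$.

Let $S$ be the minimum-phase factor of $SS^*=\lambda+GG^*$, and let $\kappa=G/S$. The ideal input and output are $\tilde u=Qe$ and $\tilde y=Ye$, where
$$Q=-S^{-1}[\kappa^*H]_+,\qquad Y=H+GQ. \tag{2}$$
Indeed, $\lambda Q+G^*Y=S^*[\kappa^*H]_-$, which gives the optimality condition
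$$\lambda Q+[G^*Y]_+=0. \tag{3}$$

### 3.1 Regret minimization

As in [6], the regret is measured against the ideal loop:
$$r(T)=\mathbb E\sum_{t<T}\big(y_t^2+\lambda u_t^2-\tilde y_t^2-\lambda\tilde u_t^2\big),\qquad r^\star(T)=\inf_{\text{policies}}\ \sup_{\mathcal C}\ r(T).$$
Let $x=u-\tilde u$ be the deviation from the ideal input. For the analysis we put $x_t=0$ for $t\ge T$. By Lemma 2 below, the regret is comparable to $\|x\|_{\mathbb E}^2$, whatever the spectrum of $x$. This plays the role of the frequency domain identity of [6].

### 3.2 Exploration strategies

Feedback can turn white noise into any other signal, so a comparison between colors needs a restriction on the policy. For plant models $\hat G_t=\sum_k\hat g_{t,k}z^k$, define the residual
$$\varepsilon_t=\lambda u_t+\sum_{k\ge1}\hat g_{t,k}\,\mathbb E_ty_{t+k}. \tag{4}$$
The equation $\varepsilon=0$ is condition (3) written for the model. It expresses the CE principle without prescribing how the disturbance is learned.

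**Definition 1.** A policy is *excitation-based* if there are an excitation $v_t$ and models $\hat G_t\in\mathcal G$ such that:

- $v_t$ and $\hat G_t$ are functions of the seed and of the response $y^v=Gv+w$ up to time $t$, and these functions do not depend on the system;
- $\|v\|_{\mathbb E}^2+\|\varepsilon\|_{\mathbb E}^2\le C(\|x\|_{\mathbb E}^2+\sqrt T)$ on $\mathcal C$.

The second condition says that the policy pays for its excitation, and is about as close to optimal for its model as for the true plant. Any estimator based on an open-loop experiment meets the first condition. For excitation added in closed loop, it describes an estimator that sees the output with the contribution of the feedback removed. Estimators that also learn from changes of the controller are not covered; they are considered in Section 6.

**Definition 2.** The excitation has *color* $a\ge0$ if, for some cut-off $m=m(T)\ge1$, it satisfies on the nominal system
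$$\Phi_v(\omega)\le C\|v\|_{\mathbb E}^2\,\frac{(|\omega|+1/m)^{-2a}}{\int_{-\pi}^{\pi}(|\nu|+1/m)^{-2a}d\nu}.$$
Color $0$ is *white* and color $1/2$ is *pink*.

Zero-mean uncorrelated noise is white for every variance schedule, including decaying and data-dependent ones. A single impulse is also white.

## 4 Fractional Immediate Excitation (FIE)

### 4.1 Pre-requirements

The algorithm uses $T$, $\lambda$, $d$ and $\mathcal G$. Its design variables are a color $a$, an amplitude $A$ and a length $n$.

Identifying the plant first and then learning online from the reconstructed disturbance is the architecture of [17], where the experiment is white. The reduction of control to regression with delayed targets is in the spirit of [9]. Regret bounds for a different nonparametric kernel model are given in [16]. The new ingredients here are the norm (6), in which the model error enters the regret, and an experiment designed for that norm.

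### 4.2 The experiment

Let $v$ be the impulse response of $A(1-z)^{-a}$, truncated to $t<n$. Apply $u_t=v_t$ for $t<N=\lceil\sqrt T\rceil$. Deconvolution gives the estimate $\check G$ with coefficients
$$\check g_k=A^{-1}\big((1-z)^ay\big)_k\quad(1\le k\le n),\qquad \check g_k=g_k^\circ\quad(k>n). \tag{5}$$
Model errors are measured by the weighted step response norm
$$\mathcal J(\Delta)^2=\sum_{k\ge1}k^{2d-2}(\Delta_1+\dots+\Delta_k)^2. \tag{6}$$
Let $\hat G$ be the $\mathcal J$-projection of $\check G$ on $\{G'\in\mathcal G:g'_k=g_k^\circ\text{ for }k>n\}$. This is a quadratic program with box constraints. Let $\hat S$ and $\hat\kappa$ be the filters $S$ and $\kappa$ of $\hat G$.

### 4.3 The adaptive controller

Put $\hat w=y-\hat Gu$ and $\psi=\hat\kappa^*\hat w$. The CE input solves $(\hat Su)_t=-\mathbb E_t\psi_t$, so it remains to predict $\psi_t$. The part of $\psi_s$ that is known at time $t$ is
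$$\psi_{s|t}=\sum_{k=1}^{t-s}\hat\kappa_k\hat w_{s+k}.$$
Let $\varphi_t\in\mathbb R^{2T}$ list the pairs $(y_{t-k},u_{t-k-1})$, $0\le k<T$. Let $\Lambda$ be diagonal, with weight $\mu(1+k)^{1+d}$ on pair $k$, where $\mu=T^{1/(2+d)}$. Set
$$V_t=\Lambda+\sum_{s=N}^t\varphi_s\varphi_s^\top,\qquad B=(\log T)^2.$$

**Algorithm 1 (FIE)**

- *Step 1:* for $t<N$, apply $u_t=v_t$. Compute $\hat G$.
- *Step 2:* for $N\le t<T$, let $p_t$ be $\varphi_t^\top V_t^{-1}\sum_{s=N}^{t-1}\varphi_s\psi_{s|t}$ clipped to $[-B,B]$. Choose $u_t$ such that $(\hat Su)_t=-p_t$.

## 5 Theoretical results on FIE

The first result bounds the true regret by an experiment design objective. Its three terms are the excitation energy, the variance and the bias.

**Proposition 1** (Design objective)**.** Let $0\le a<d+1/2$ and $n\le T^{1/5}$, and suppose that
$$J:=A^2\Sigma_n(2a-1)+TA^{-2}\Sigma_n(4d-2a)+Tn^{2d+1-2\alpha}\le T^{3/4}.$$
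Then FIE is excitation-based and $r(T)\le CJ$ on $\mathcal C$.

PROOF. See Appendix A. ■

The main result is that, after tuning, no causal policy has a better exponent.

**Theorem 1** (Minimax regret)**.** Let $\alpha>2$ and $0<d<1/2$. For every nominal system and every $\rho>0$,
$$r^\star(T)\asymp\sqrt T\quad\text{if }d<\tfrac14,\qquad r^\star(T)\asymp T^{\frac12+\frac{4d-1}{8\alpha-6}}\quad\text{if }d>\tfrac14,$$
$$c\sqrt{T\log T}\le r^\star(T)\le C\sqrt T\log T\quad\text{if }d=\tfrac14 .$$
The upper bounds are attained by FIE with $a=d+1/4$, $A=T^{1/4}$ and $n=\lfloor T^{1/(4\alpha-3)}\rfloor$.

PROOF. See Appendix C. ■

The lower bounds come from a constraint on each frequency band.

**Theorem 2** (The octave inequality)**.** Under the assumptions of Theorem 1, there are $c>0$ and $n_0$ such that the following holds. Let a policy have regret at most $R\ge1$ on $\mathcal C$, and let
$$n\ge n_0,\qquad Rn^{2\alpha-2d-1}\le cT. \tag{7}$$

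(a) On the nominal system, $\mathcal E_n(x)\ge cTn^{4d-1}/R$.

(b) Suppose also that the policy is excitation-based and that $R\ge\sqrt T$. Suppose that $G^\circ=0$ or $\rho\le\rho_0$, where $\rho_0>0$ depends only on $G^\circ,F^\circ,\alpha,d,\lambda$. Then, on the nominal system, $\mathcal E_n(v)\ge cTn^{4d-1}/R$. Here $c$ also depends on the constant in Definition 1.

PROOF. See Appendix B. ■

At $d=1/4$ the bound is the same for all octaves. Equal energy per octave is the defining property of pink noise.

**Corollary 1** (White and pink excitation)**.** Let $\alpha>2$, $0<d<1/2$, and $G^\circ=0$ or $\rho\le\rho_0$.

(i) The best worst-case regret of excitation-based policies with white excitation is of order
$$T^{\frac12+\frac d{2\alpha-1}}.$$
This exponent is strictly larger than that of Theorem 1.

(ii) FIE with pink excitation, and $A$ tuned to $d$, has regret at most $C\sqrt{\log T}\,r^\star(T)$ on $\mathcal C$.

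(iii) If $d=1/4$ and $a\ne1/2$, there is $\epsilon>0$ such that every excitation-based policy of color $a$ has worst-case regret at least $T^{1/2+\epsilon}$.

PROOF. See Appendix C. ■

## 6 Dealing with closed-loop estimators

Corollary 1 restricts the data used by the estimator. For a negative memory parameter we can remove this restriction, already with one unknown parameter. Consider
$$y_t=bu_{t-1}+w_t,\qquad w=(1-z)^{-d}e,\qquad-\tfrac12<d<0, \tag{8}$$
where $d$ is known and $b\in[-1,1]$ is not. Equations (2) and (3) still apply. Let $K_b=Q/Y$ be the optimal output feedback for the gain $b$.

A *white $L$-epoch policy* has the form
$$u_t=(K_{b_t}y)_t+\sigma_t\zeta_t .$$
Here $b_t\in[-1,1]$ and $\sigma_t$ are arbitrary functions of the available data, and $\zeta_t\sim\mathcal N(0,1)$ is then drawn independently. The horizon splits into at most $L$ data-dependent intervals on which $b_t$ is constant. The model $b_t$ may thus be chosen by CE, by optimism or by Thompson sampling.

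**Theorem 3** (Separation for arbitrary estimators)**.** For (8), the minimax regret over all policies lies between $cT^{1/2+d}$ and $CT^{1/2+d}(\log T)^4$. The upper bound is attained by CE with a slowly decaying offset as excitation. Every white $L$-epoch policy has worst-case regret at least $c\sqrt T/(L\log T)-C$.

PROOF. See Appendix D. ■

## 7 Numerical example

Table 1 evaluates the exponents of Theorem 1 and Corollary 1 for $\alpha=5/2$.

| $d$ | Spectrum used by FIE | Minimax exponent | White, excitation-based |
|---|---|---|---|
| 0.10 | $1/f^{0.7}$ | 0.500 | 0.525 |
| 0.25 | $1/f$ | 0.500 | 0.563 |
| 0.40 | $1/f^{1.3}$ | 0.543 | 0.600 |

*Table 1. Exponent of $T$ in the regret, computed from the formulas.*

White excitation loses the rate $\sqrt T$ as soon as $d>0$. Colored excitation keeps it for all Hurst indices below $3/4$.

## 8 Conclusion and future directions

For the long-memory class (1), the two design principles of [6], immediate and colored excitation, give the best regret exponent among all causal policies. Among excitation-based policies, white excitation cannot reach this exponent.

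Several questions remain open. There is a gap of $\sqrt{\log T}$ at $d=1/4$. Our proofs do not cover $\alpha\le2$, unknown $d$, multivariable plants or amplitude constraints. We also do not know whether, for $d>0$, the fluctuations of a continually re-identified controller can supply by themselves the low-frequency energy required by Theorem 2(a).

## A Proof of Proposition 1

### A.1 Preliminaries

The $k$-th coefficient of $(1-z)^\gamma$ is $O(k^{-1-\gamma})$, and that of $(1-z)^{-d}$ is asymptotic to $k^{d-1}/\Gamma(d)$.

For $\beta>1$, $\mathcal A_\beta$ is a Banach algebra under an equivalent norm, and each element without zeros on the unit circle is invertible in it [12]. The holomorphic functional calculus therefore applies. Since $S=\exp(c_0/2+\sum_{k>0}c_kz^k)$, where $\sum_kc_kz^k=\log(\lambda+GG^*)$, the maps $G\mapsto S^{\pm1}$ and $F\mapsto F^{-1}$ are continuous in $\mathcal A_\beta$.

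From now on $\beta=(2+\alpha)/2\in(2,\alpha)$. The class $\mathcal C$ is compact in $\mathcal A_\beta\times\mathcal A_\beta$. Hence $S^{\pm1}$, $\kappa$, $F^{\pm1}$, $\hat S^{\pm1}$ and $\hat\kappa$ are uniformly bounded in $\mathcal A_\beta$.

Call a causal square-summable filter $X$ *regular* if
$$\|(1-z)X\|_{(2-d)}+\|X/H\|_{(1+d)}\le C.$$

**Lemma 1.**

(i) $H$ is regular. If $X$ is regular and $Z$ is causal and bounded in $\mathcal A_\beta$, then $ZX$ and $[Z^*X]_+$ are regular. In particular, $Q$ and $Y$ are regular.

(ii) $Y_k\sim c_Yk^{d-1}$ with $c_Y\ne0$.

(iii) $\|[\Delta^*Y]_+\|_2\le C\mathcal J(\Delta)$ for every summable, strictly causal $\Delta$.

PROOF. (i) The claims on $H$ and $ZX$ follow from the algebra property. Summing the differences of a regular $X$ gives $|X_k|\le C(1+k)^{d-1}$. The coefficient of $z^{-k}$ in $Z^*X$ is therefore $\sum_{i\ge0}Z_{k+i}X_i=O(k^{d-2})$, so $[Z^*X]_-$ is bounded in $\mathcal A_{2-d}$. Now write $[Z^*X]_+=Z^*X-[Z^*X]_-$, and use $1/H\in\mathcal A_{1+d}$ and $2-d>1+d$.

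(ii) By (2),
$$Y=(1-z)^{-d}\frac{\lambda F}{SS^*}+\kappa[\kappa^*H]_- .$$
The last term has coefficients $O(k^{d-2})$. In the first convolution, the coefficients of $\lambda F/(SS^*)$ with index $|i|>k/2$ contribute $O(k^{d-2})$. Dominated convergence on the other indices gives $c_Y=\lambda F(1)/(S(1)^2\Gamma(d))$.

(iii) Let $s_k=\Delta_1+\dots+\Delta_k$. The $i$-th coefficient of $[\Delta^*Y]_+$ is $\sum_ks_k(Y_{k+i}-Y_{k+i+1})$. Its modulus is at most $C\sum_kk^{d-1}|s_k|/(k+i+1)$. Hilbert's inequality concludes. ■

Let $\varepsilon^\star$ be the residual (4) with $\hat G_t=G$.

**Lemma 2.** For every policy,
$$\tfrac\lambda2\|x\|_{\mathbb E}^2-C\le r(T)\le C(\|x\|_{\mathbb E}^2+1),$$
$$\|\varepsilon^\star\|_{\mathbb E}\le C\|x\|_{\mathbb E},\qquad\mathbb E\sum_{t<T}x_t\varepsilon_t^\star\ge\lambda\|x\|_{\mathbb E}^2 .$$

PROOF. We may assume $\|x\|_{\mathbb E}<\infty$. Since $x$ is causal, (3) gives $\mathbb E\sum_{t\ge0}(\lambda\tilde u_tx_t+\tilde y_t(Gx)_t)=0$. With $y=\tilde y+Gx$, we get
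$$r(T)=\lambda\|x\|_{\mathbb E}^2+\|Gx\|_{\mathbb E}^2-2\,\mathbb E\sum_{t<T}x_t\sum_{k\ge T-t}g_k\tilde y_{t+k}.$$
The last term is at most $C\|x\|_{\mathbb E}$ in modulus, because $\sum_m(\sum_{k\ge m}|g_k|)^2\le C$. This proves the first line. The second follows from $\varepsilon_t^\star=\mathbb E_t((\lambda+G^*G)x)_t$. ■

We also use the following bound of Vovk [19] and Azoury and Warmuth [4]. It holds for arbitrary sequences.

**Lemma 3** ([4,19])**.** Let $\bar p_t=\varphi_t^\top V_t^{-1}\sum_{s=N}^{t-1}\varphi_s\psi_s$ and $\ell_t=\varphi_t^\top V_t^{-1}\varphi_t$. For every vector $\theta$, with sums over $N\le t<T$,
$$\sum(\psi_t-\bar p_t)^2\le\sum(\psi_t-\theta^\top\varphi_t)^2+\theta^\top\Lambda\theta+\max_t\psi_t^2\sum\ell_t,$$
and $\sum\ell_t\le\log\det(\Lambda^{-1}V_{T-1})$. □

### A.2 Proof of Proposition 1

Put $\Delta=G-\hat G$. It depends only on $e_0,\dots,e_n$. Parts 1 and 2 bound $\Delta$ and the signals. Parts 3 and 4 show that the input is nearly optimal for the model. Part 5 passes to the true plant. The subscripts $<N$ and $\ge N$ restrict the time range of $\|\cdot\|_{\mathbb E}$.

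**Part 1: the model error.** For $k\le n$, (5) gives
$$\sum_{i=1}^k(\check g_i-g_i)=A^{-1}\big[((1-z)^{a-1-d}Fe)_k-e_0\big].$$
Since $a<d+1/2$, this has variance at most $CA^{-2}k^{1+2d-2a}$.

Let $G_n$ agree with $G$ up to lag $n$ and with $G^\circ$ afterwards. Then $\mathcal J(G-G_n)^2\le Cn^{2d+1-2\alpha}$. The projection is onto a convex set containing $G_n$, so $\mathcal J(\hat G-G_n)\le\mathcal J(\check G-G_n)$. Therefore
$$\mathbb E\mathcal J(\Delta)^2\le C\big(A^{-2}\Sigma_n(4d-2a)+n^{2d+1-2\alpha}\big)\le CJ/T. \tag{A.1}$$
Also $\|v\|_T^2\le CA^2\Sigma_n(2a-1)\le CJ$.

Fix a small $\eta>0$. The constants $C$ below do not depend on it. Let $\Omega$ be the event that
$$\|\Delta\|_1\le\eta\qquad\text{and}\qquad|w_t|+|\tilde u_t|\le\log(T+t)\ \text{ for all }t\ge0.$$
We have $|\Delta_k|\le\min(2\rho k^{-\alpha},Ck\mathcal J(\Delta))$, so the first condition holds once $\mathcal J(\Delta)$ is below a fixed level. Moreover, $\mathcal J(\check G-G_n)$ is the norm of a centered Gaussian vector with second moment $O(T^{-1/4})$. Hence $\mathbb P(\Omega^c)$ decays faster than any power of $T$.

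**Part 2: boundedness.** We have $\sum_t|v_t|\le C\sqrt T$, and $v$ is supported on $t<n$. So $Gv$, $\Delta v$ and $\hat Sv$ are bounded by $C$ for $t\ge N$. For $t<T$,
$$u=v-\hat S^{-1}\big[(\hat Sv+p)\mathbf 1_{t\ge N}\big].$$
Thus $|u_t|\le CB$ for $N\le t<T$, on every sample path. The signals $u,y,\hat w,\psi$ therefore have moments bounded by powers of $T$, and $\Omega^c$ contributes $o(1)$ to the expectations below.

On $\Omega$, the signal $\hat w=w+\Delta u$ satisfies $|\hat w_t|\le C(\eta B+\log(T+t))$ for $t\ge N$. Since $\beta-1>\beta/2$,
$$|\psi_s-\psi_{s|t}|\le C\eta B(1+t-s)^{-\beta/2},\qquad N\le s\le t<T. \tag{A.2}$$
Taking $t=s$ and $\eta$ small gives $|\psi_s|\le B$.

**Part 3: the regression.** Define
$$p^\circ=[\hat\kappa^*(H+\Delta Q)]_+\,e.$$
This filter is regular by Lemma 1, and $e=(y-Gu)/H$. Hence $p_t^\circ=\theta^\top\varphi_t$ for a vector $\theta$ whose $k$-th pair is $O((1+k)^{-1-d})$. In particular, $\theta^\top\Lambda\theta\le C\mu$.

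On $\Omega$, we have $\|y\|_T^2+\|u\|_T^2\le CTB^2$. Hadamard's inequality gives
$$\sum\ell_t\le2\sum_{k\ge0}\log\Big(1+\frac{CTB^2}{\mu(1+k)^{1+d}}\Big)\le C(TB^2/\mu)^{1/(1+d)}\le CB^2\mu .$$
Let $\bar p_t'$ be $\bar p_t$ clipped to $[-B,B]$. Clipping does not increase the loss, since $|\psi_t|\le B$. For $s\le t$ we have $|\varphi_t^\top V_t^{-1}\varphi_s|\le(\ell_t+\ell_s)/2$. With (A.2) and $\beta/2>1$, this gives
$$\sum|p_t-\bar p'_t|\le CB\sum\ell_t.$$
The squared loss is $4B$-Lipschitz on $[-B,B]$. Lemma 3 therefore yields, on $\Omega$,
$$\sum(\psi_t-p_t)^2\le\sum(\psi_t-p_t^\circ)^2+CB^4\mu. \tag{A.3}$$
Note that $B^4\mu=o(\sqrt T)$.

**Part 4: the model residual.** Let $\xi_t=(\hat Su)_t+\mathbb E_t\psi_t$. For $N\le t<T$ it equals $\mathbb E_t\psi_t-p_t$. From $\hat w=(H+\Delta Q)e+\Delta x$, we get
$$\mathbb E_t\psi_t-p_t^\circ=\mathbb E_t(\hat\kappa^*\Delta x)_t .$$
Both $p_t$ and $p_t^\circ$ are determined by $e_0,\dots,e_t$. The conditional variances of $\psi_t$ thus cancel when we take expectations in (A.3). Since $|\hat\kappa|\le1$ on the unit circle,
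$$\|\xi\|_{\ge N}^2\le\eta^2\|x\|_{\mathbb E}^2+C\sqrt T.$$

Set $\hat G_t=G^\circ$ for $t<N$ and $\hat G_t=\hat G$ afterwards. For $t\ge N$, inserting $y=\hat Gu+\hat w$ in (4) gives $\varepsilon_t=\sum_{k\ge0}\hat S_k\mathbb E_t\xi_{t+k}$. For $s\ge T$ we have $\mathbb E\xi_s^2\le CB^2$, and these terms contribute at most $CB$ to $\|\varepsilon\|_{\ge N}$, as in Lemma 2. Hence
$$\|\varepsilon\|_{\ge N}\le C\eta\|x\|_{\mathbb E}+CT^{1/4}. \tag{A.4}$$

For $t<N$ we have $\varepsilon_t=\varepsilon_t^\star-\mathbb E_t((G-G^\circ)^*(\tilde y+Gx))_t$, so $\|\varepsilon\|_{<N}^2\le C(\|x\|_{\mathbb E}^2+N)$. Finally, $\|v\|_T\le\|x\|_{\mathbb E}$, because $v$ is deterministic and $\tilde u$ is centered. So FIE is excitation-based.

**Part 5: the regret.** Let $X=[\Delta^*Y]_+$. For $t\ge N$,
$$\varepsilon_t^\star=\varepsilon_t+(Xe)_t+\mathbb E_t(\Delta^*Gx)_t .$$
The innovations after time $n$ are independent of $X$. The earlier ones contribute at most $\|X\|_2\sum_{s\le n}|e_s|$ to $\|Xe\|_T$, and $\|X\|_2\le C$. By Lemma 1(iii), (A.1) and $J\ge2\sqrt T$,
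$$\|Xe\|_{\mathbb E}^2\le2T\,\mathbb E\|X\|_2^2+Cn^2\le CJ.$$
With (A.4), this gives $\|\varepsilon^\star\|_{\ge N}\le C\eta\|x\|_{\mathbb E}+C\sqrt J$. Also $\|x\|_{<N}^2\le\|v\|_T^2+CN\le CJ$. Splitting the last inequality of Lemma 2 at time $N$, we obtain
$$\lambda\|x\|_{\mathbb E}\le C\|x\|_{<N}+\|\varepsilon^\star\|_{\ge N}\le C\eta\|x\|_{\mathbb E}+C\sqrt J .$$
For $\eta$ small, $\|x\|_{\mathbb E}^2\le CJ$, and Lemma 2 concludes the proof. ■

## B Proof of Theorem 2

Part 1 builds a plant perturbation that lives in one octave. Parts 2 and 3 show that a policy with regret $R$ must detect it. The index $0$ refers to the nominal system and the index $1$ to the alternative.

We use two standard facts. First, a nonzero centered Gaussian vector $\zeta$ satisfies
$$\mathbb P\big(|\zeta|^2\le s\,\mathbb E|\zeta|^2\big)\le2\sqrt s. \tag{B.1}$$
This follows from Markov's inequality and $\mathbb E\exp(-|\zeta|^2/(2s\mathbb E|\zeta|^2))\le(1+1/s)^{-1/2}$. Second, if an event has $\mathbb P_0$-probability at least $0.9$ and $\mathbb P_1$-probability at most $0.2$, then Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge0.9$.

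**Part 1: the perturbation.** Fix an integer $m\ge\alpha$ and a smooth nonzero function $\chi\ge0$ supported in $[1,2]$. Let $\delta^2=MR/T$, where $M$ is a large constant, and put
$$\Delta=\delta n^{m-d-1/2}(1-z)^m\sum_k\chi(k/n)z^k .$$
Its coefficients vanish outside $[n,2n+m]$, and satisfy
$$\Delta_k=\delta n^{-d-1/2}\big(\chi^{(m)}(k/n)+O(1/n)\big).$$

The coefficients of $(1-z)^d\Delta$ are $O(\delta n^{-d-1/2})$ for $k\le4n$. For $k>4n$ they are $O(\delta n^{m+1/2-d}k^{-1-m-d})$. So
$$\|\Delta\|_{(\alpha)}+\|(1-z)^d\Delta\|_{(\alpha)}\le C\delta n^{\alpha-d-1/2}. \tag{B.2}$$
Once $M$ is fixed, the constant $c$ in (7) makes this as small as we wish.

Summation by parts gives $|\sum_k\chi(k/n)e^{j\omega k}|\le Cn(1+n|\omega|)^{-m-2}$. Hence
$$|\Delta(e^{j\omega})|^2\le C\delta^2n^{1-2d}W(n\omega)^2. \tag{B.3}$$
For every $H$ in the class we have $|H|^{-2}\le C|\omega|^{2d}$. For any signal $f$, it follows that
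$$\|\Delta f\|_{\mathbb E}^2\le C\delta^2n^{1-2d}\mathcal E_n(f),\qquad\|(\Delta/H)f\|_{\mathbb E}^2\le C\delta^2n^{1-4d}\mathcal E_n(f). \tag{B.4}$$

Let $X=[\Delta^*Y_0]_+$. Lemma 1(iii) gives $\|X\|_2\le C\delta$. By Lemma 1(ii), as $n\to\infty$ and uniformly in $0\le i\le n$,
$$X_i=c_Y\delta n^{-1/2}\Big(\int\chi^{(m)}(s)(s+i/n)^{d-1}ds+o(1)\Big).$$
The integral equals $(1-d)\cdots(m-d)\int\chi(s)(s+i/n)^{d-1-m}ds$, which is bounded below by a positive constant. So, for $n\ge n_0$,
$$\sum_{i\le n}X_i^2\ge c\delta^2. \tag{B.5}$$
Note also that (7) implies $n^2\le cT$.

**Part 2: proof of (a).** As in [18], we choose an alternative that cannot be seen under the nominal controller:
$$G_1=G_0+\Delta,\qquad H_1=H_0-\Delta Q_0 .$$
By (2),
$$F_1-F_0=\Delta S_0^{-1}\kappa_0^*F_0-(1-z)^d\Delta S_0^{-1}[\kappa_0^*H_0]_- .$$
The left side is strictly causal. The nominal filters $S_0^{-1},\kappa_0,F_0$ belong to $\mathcal A_\alpha$. Multiplication by the summable anticausal filter $[\kappa_0^*H_0]_-$ preserves the decay $k^{-\alpha}$ at nonnegative lags. Thus (B.2) shows that $(G_1,F_1)\in\mathcal C$.

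The signals $e^{(i)}=(y-G_iu)/H_i$ and $x^{(i)}=u-Q_ie^{(i)}$ are functions of the data. Under $\mathbb P_i$ they are the innovation and the deviation. Direct substitution gives
$$e^{(1)}=e^{(0)}-\frac\Delta{H_1}x^{(0)},\qquad x^{(1)}=\frac{F_0}{F_1}x^{(0)}+De^{(1)},\qquad D=Q_0-Q_1. \tag{B.6}$$
By the chain rule and (B.4),
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\tfrac12\mathbb E_0\|(\Delta/H_1)x^{(0)}\|_T^2\le C\delta^2n^{1-4d}\mathcal E_n(x). \tag{B.7}$$

Since $H_1+G_1Q_0=Y_0$, condition (3) for the two systems gives
$$\lambda D+[G_1^*G_1D]_+=X.$$
Hence $\|D\|_2\le C\delta$. The coefficients of $D$ beyond lag $T/2$ contribute $O(\delta/T)$, in norm, to those of $X$ up to lag $n$. By (B.5), $\sum_{i\le T/2}D_i^2\ge c\delta^2$. Then (B.1) shows that $\|De^{(1)}\|_T^2\ge cT\delta^2=cMR$ with $\mathbb P_1$-probability at least $0.9$.

By Lemma 2 and Markov's inequality, $\|x^{(i)}\|_T^2\le C_1R$ with $\mathbb P_i$-probability at least $0.9$. For $M$ large, (B.6) then shows that the event $\{\|x^{(0)}\|_T^2\le C_1R\}$ has $\mathbb P_1$-probability at most $0.2$. So the divergence in (B.7) is at least $0.9$. As $\delta^2=MR/T$, this proves (a).

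**Part 3: proof of (b).** Now take $G_1=G_0+\Delta$ and $H_1=H_0$. The data are the seed and $y^v$, and $e^{(i)}=(y^v-G_iv)/H_0$. Then $e^{(0)}-e^{(1)}=(\Delta/H_0)v$, so
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\delta^2n^{1-4d}\mathcal E_n(v). \tag{B.8}$$
We may assume $\delta^2n^{1-4d}\mathcal E_n(v)\le1$, since (b) holds otherwise. Define a linear map, which depends only on the data, by
$$(\mathcal Zf)_t=\sum_{k\ge1}(\hat g_{t,k}-g_k^\circ)\big([z^{-k}Y_0]_+f\big)_t .$$

Under $\mathbb P_i$,
$$\varepsilon_t-\varepsilon_t^\star=\sum_k(\hat g_{t,k}-g_{i,k})\Big(\big([z^{-k}Y_i]_+e^{(i)}\big)_t+\mathbb E_t(G_ix)_{t+k}\Big),$$
with $|\hat g_{t,k}-g_{i,k}|\le2\rho k^{-\alpha}$. By Definition 1 and Lemma 2, the norms of $\varepsilon$, $\varepsilon^\star$ and $x$ are at most $C\sqrt R$. Therefore
$$\|\mathcal Ze^{(0)}\|_{\mathbb E}\le C\sqrt R\quad\text{under }\mathbb P_0, \tag{B.9}$$
$$\|\mathcal Ze^{(1)}-Xe^{(1)}\|_{\mathbb E}\le C\sqrt R+4\rho\sqrt T\,\|Y_1-Y_0\|_2\quad\text{under }\mathbb P_1. \tag{B.10}$$

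We first bound the last term. With $D=Q_0-Q_1$, we have
$$Y_1-Y_0=\Delta Q_0-G_1D,\qquad\lambda D+[G_1^*G_1D]_+=X+[G_1^*\Delta Q_0]_+ .$$
From (B.3) and $|Q_0|\le C|\omega|^{-d}$, we get $\|\Delta Q_0\|_2\le C\delta$. Hence $\|D\|_2+\|Y_1-Y_0\|_2\le C\delta$, with $C$ independent of $\rho$. If $G^\circ=0$, then $Q_0=0$ and even $\|Y_1-Y_0\|_2\le C\|\Delta\|_1\delta$.

In both cases of (b), the last term of (B.10) can thus be made an arbitrarily small multiple of $\sqrt T\delta$. By (B.1), (B.5) and Markov's inequality, for $M$ large,
$$\|\mathcal Ze^{(1)}\|_T\ge c\sqrt{MR}\quad\text{with }\mathbb P_1\text{-probability at least }0.8. \tag{B.11}$$

On the unit circle, $|[z^{-k}Y_0]_+|\le|Y_0|+Ck^d\le Ck^d|H_0|$. So, under $\mathbb P_0$, (B.4) gives
$$\|\mathcal Z(e^{(0)}-e^{(1)})\|_{\mathbb E}^2\le C\|\Delta v\|_{\mathbb E}^2\le Cn^{2d}\le CR.$$
With (B.9), $\|\mathcal Ze^{(1)}\|_T\le C\sqrt R$ with $\mathbb P_0$-probability at least $0.9$. For $M$ large, this event is disjoint from the one in (B.11). The divergence in (B.8) is therefore at least $0.9$, which proves (b). ■

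## C Proofs of Theorem 1 and Corollary 1

**Upper bounds.** Choose $A^4=T\Sigma_n(4d-2a)/\Sigma_n(2a-1)$. Then
$$J=2\sqrt{T\,\Sigma_n(2a-1)\Sigma_n(4d-2a)}+Tn^{2d+1-2\alpha}.$$
We apply Proposition 1 three times.

- Let $a=d+1/4$ and $n=\lfloor T^{1/(4\alpha-3)}\rfloor$. Then $A=T^{1/4}$, the last term is of order $\sqrt Tn^{2d-1/2}$, and $J\asymp\sqrt T\,\Sigma_n(2d-1/2)$. These are the upper bounds of Theorem 1.
- Let $a=1/2$ with the same $n$. Then $J\asymp\sqrt{T\,\Sigma_n(4d-1)\log T}$. With the lower bounds below, this gives Corollary 1(ii).
- Let $a=0$ and $n=\lfloor T^{1/(4\alpha-2)}\rfloor$. Then $J\asymp\sqrt Tn^{2d}$, the upper bound of Corollary 1(i).

In each case $n\le T^{1/5}$ and $J\le T^{3/4}$. The pulse has color $a$ with cut-off $n$, by summation by parts on its decreasing coefficients.

**Lower bounds of Theorem 1.** Let $R\ge1$ bound the regret. We may assume $R\le T^{3/4}$. By Lemma 2, $\mathcal E_n(x)\le\|x\|_{\mathbb E}^2\le CR$. Theorem 2(a) then gives
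$$R\ge c\sqrt Tn^{2d-1/2}$$
for every $n$ satisfying (7). The choice $n=n_0$ gives $R\ge c\sqrt T$.

If $d>1/4$, take the largest such $n$. By maximality, $R\ge cTn^{2d+1-2\alpha}$ as well. The first bound increases with $n$ and the second decreases. They cross at $n=T^{1/(4\alpha-3)}$, which gives the stated rate.

If $d=1/4$, at least $c\log T$ powers of two satisfy (7). Since $\sum_iW(2^i\omega)\le3$, summing Theorem 2(a) over them gives $CR\ge cT\log T/R$.

**Lower bound of Corollary 1(i).** Let $R\in[\sqrt T,T^{3/4}]$ bound the regret. For white excitation, $\mathcal E_n(v)\le C\|v\|_{\mathbb E}^2/n\le CR/n$. For the largest $n$ in (7), Theorem 2(b) gives
$$R\ge c\max\big(\sqrt Tn^{2d},\,Tn^{2d+1-2\alpha}\big)\ge cT^{1/2+d/(2\alpha-1)}.$$
The inequality $d/(2\alpha-1)>(4d-1)/(8\alpha-6)$ is equivalent to $2\alpha-1>2d$, which holds.

**Corollary 1(iii).** Suppose that the regret is at most $R=T^{1/2+\epsilon}$, with $\epsilon$ small. Let $n_1=\lfloor T^{1/(8\alpha)}\rfloor$. For $n\in\{n_0,n_1\}$, Theorem 2(b) gives $\mathcal E_n(v)\ge cT^{-2\epsilon}R$, while $\|v\|_{\mathbb E}^2\le CR$.

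If $a<1/2$, Definition 2 gives $\mathcal E_{n_1}(v)\le Cn_1^{2a-1}R$, a contradiction for small $\epsilon$. If $a>1/2$ and the cut-off is $m$, it gives
$$\mathcal E_{n_0}(v)\le Cm^{-\min(2a-1,1)}R,\qquad\mathcal E_{n_1}(v)\le C(m/n_1)R.$$
The first bound forces $m\le CT^{C\epsilon}$. The second is then a contradiction for small $\epsilon$. ■

## D Proof of Theorem 3

Put $s=-d\in(0,1/2)$, $U=1/H=(1-z)^{-s}$, $P=(H-1)/z$ and $k(b)=b/(b^2+\lambda)$. Then $\tilde u=-k(b)Pe$. We have $\|U\|_2<\infty$, $H_i<0$ for $i\ge1$, and $\sum_{i\ge1}|H_i|=1$. The proof of Lemma 2 applies unchanged.

**Part 1: lower bound for all policies.** As in [5], we compare the gain zero with a small gain. Let $R\ge1$ bound the regret, and put $b^2=MR/T$. We may assume $b\le1$.

Under $\mathbb P_0$, $\|u\|_T^2\le CR$ with probability at least $0.9$. Under $\mathbb P_b$, both $\|u+k(b)Pe\|_T^2\le CR$ and $\|Pe\|_T^2\ge cT$ hold with probability at least $0.8$. For $M$ large these events are incompatible, so
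$$0.9\le\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le\frac{MR}{2T}\,\mathbb E_0\|Uu\|_T^2. \tag{D.1}$$
Since $\sum_{i<T}|U_i|\le CT^s$, we have $\mathbb E_0\|Uu\|_T^2\le CT^{2s}R$. Hence $R\ge cT^{1/2-s}$.

**Part 2: white $L$-epoch policies.** Work under $\mathbb P_0$, where $y=w$. Write $u=f+v$ with $v_t=\sigma_t\zeta_t$. Then $\|f\|_{\mathbb E}^2+\|v\|_{\mathbb E}^2=\|u\|_{\mathbb E}^2\le CR$. The $v_t$ are uncorrelated, so $\|Uv\|_{\mathbb E}^2\le\|U\|_2^2\|v\|_{\mathbb E}^2\le CR$.

For a model $b'$, we have $K_{b'}w=-k(b')P_\gamma e$, where
$$P_\gamma=\frac P{1-\gamma+\gamma U},\qquad\gamma=b'k(b')\in\Big[0,\frac1{1+\lambda}\Big].$$
Since $\operatorname{Re}U>0$ in the unit disc, $|P_\gamma|\le C$ there, and $\|P_\gamma-P_{\gamma'}\|_2\le C|\gamma-\gamma'|$. Also $P_\gamma(0)=-s$.

Fix $\gamma$ and a time interval $I$. The Gaussian vector $h=\mathbf 1_IP_\gamma e$ has covariance at most $C$ times the identity, and its variances on $I$ are at least $s^2$. In particular $\mathbb E\|Uh\|_T^2\le C|I|$. By Gaussian concentration, with probability at least $1-T^{-20}$,
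$$\|Uh\|_T^2\le C|I|\log T,\qquad\|h\|_T^2\ge c|I|-C\log T.$$
Take a union bound over all intervals and over a grid of $\gamma$ with mesh $T^{-3}$. With probability at least $1-T^{-10}$, for all $I$ and $\gamma$,
$$\|Uh\|_T^2\le C\log T\,(\|h\|_T^2+\log T).$$
The signal $f$ is a sum of at most $L$ bounded multiples of such vectors, with disjoint supports. The exceptional event is negligible because $|f_t|\le C\|e\|_T$. Hence $\mathbb E_0\|Uu\|_T^2\le C(L\log T)^2R$, and (D.1) gives $R\ge c\sqrt T/(L\log T)$.

**Part 3: upper bound.** Let $l=\log T$, $q_t=(Uu)_{t-1}$ and $I_t=\sum_{\tau\le t}q_\tau^2$. Then $(Uy)_t=bq_t+e_t$. Let $\hat b_t$ be $(1+I_t)^{-1}\sum_{\tau\le t}q_\tau(Uy)_\tau$ projected on $[-1,1]$. Apply
$$u_t=v_t-k(\hat b_t)\Big(\frac{1-U}z\,(y-\hat b_tzu)\Big)_t,\qquad v_t=l^2(1+t)^{-1/4-s/2},$$
clipped to $[-T,T]$. The clipping gives $\log(1+I_t)\le Cl$.

The self-normalized bound of [1] states that, with probability at least $1-\pi$ and for all $t$,
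$$\Big(\sum_{\tau\le t}q_\tau e_\tau\Big)^2\le2(1+I_t)\log\big(\sqrt{1+I_t}/\pi\big).$$
Take $\pi=T^{-20}$. Together with Gaussian tail bounds, this gives an event of probability at least $1-T^{-10}$ on which, for all $t<T$,
$$(\hat b_t-b)^2\le\frac{Cl}{1+I_t},\qquad(Pe)_t^2\le Cl,\qquad\Big|\sum_{\tau<t}\tilde u_\tau\Big|\le C\sqrt{tl}.$$
Its complement contributes $o(1)$ to $\|x\|_{\mathbb E}^2$, so we work on this event.

Before clipping, the input is $v_t+\tilde u_t+\chi_t$, where
$$\chi_t=(k(b)-k(\hat b_t))(Pe)_t+k(\hat b_t)(b-\hat b_t)\sum_{i\ge1}|H_i|\,q_{t+1-i}.$$
The last sum is at most $\sqrt{I_t}$ in modulus. Hence $|\chi_t|\le Cl$ and the clipping is inactive. By Jensen's inequality and $\sum_{\tau\le t}q_\tau^2/(1+I_\tau)\le\log(1+I_t)$,
$$\sum_{\tau<t}\chi_\tau^2\le Cl^2\Big(1+\sum_{\tau<t}\frac1{1+I_\tau}\Big). \tag{D.2}$$
Moreover, $\sum_{\tau<t}u_\tau=((1-z)^{s-1}q)_t$, so
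$$\Big|\sum_{\tau<t}u_\tau\Big|\le C_2\,t^{1/2-s}\sqrt{I_t}. \tag{D.3}$$

We prove by induction that $I_t\ge l^4t^{1/2+s}/(4C_2^2)$ for $t\ge1$. If this holds before time $t$, then (D.2) is at most $Cl^2t^{1/2-s}$. Thus
$$\Big|\sum_{\tau<t}(\tilde u_\tau+\chi_\tau)\Big|\le Cl\,t^{3/4-s/2},\qquad\text{whereas}\qquad\sum_{\tau<t}v_\tau\ge l^2t^{3/4-s/2}.$$
For $T$ large, $\sum_{\tau<t}u_\tau\ge\frac12l^2t^{3/4-s/2}$, and (D.3) closes the induction.

Consequently $\|x\|_T^2\le2\|v\|_T^2+2\|\chi\|_T^2\le Cl^4T^{1/2-s}$, and Lemma 2 concludes the proof. ■
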